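# Optimal Monte Carlo inference via importance sampling with search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much search can reduce the cost of Monte Carlo inference. Consider any class of targets on $n$ discrete variables that is defined by bounds on how much a change in one variable can change the probability. We show that Gibbs searches, started from a proposal $Q$ and stopped by a simple rule, give an unbiased estimator with constant expected search length and relative variance $O(n^2/c(Q))$. Here $c(Q)$ is the smallest overlap between $Q$ and a distribution in the class. No mixing assumption is needed. We then prove that, for the best $Q$, this procedure is optimal up to a polynomial factor among all algorithms that evaluate the target. We also compute the optimal exponent. Without search it is a sum of Shannon capacities, and with search it is $\sup_t(1-t)\sum_iC_{i,t}$, where $C_{i,t}$ is a Rényi capacity. The optimality result extends to continuous densities.

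## 1 Introduction

Even approximate inference in graphical models is intractable in general [DL93]. The usual recourse is a Monte Carlo method, which needs only to evaluate an unnormalized target $P$ at chosen points. Importance sampling draws these points independently from a proposal $Q$, and fails when $Q$ misses the mass of $P$. Markov chain methods move locally, and fail when they become trapped.

Schuurmans and Southey [Sch99, SS00] proposed starting a local search from each draw of $Q$. They showed how to weight the visited points without introducing bias, and observed large gains in experiments (see also [SSG02]). They left open a variance analysis that would establish the relative merits of these methods. Behind that problem lies a more basic one: how much can search help, and what is the best way to use it?

In this paper we answer the question for every class of targets defined by single-variable ratio bounds. The bounds may be one-sided or two-sided, and may differ between variables and between pairs of values. Let $\mathcal P$ be the set of normalized targets in the class, and define

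$$\mathrm{ov}(\pi,Q)=\sum_x\min\{\pi(x),Q(x)\},\qquad c(Q)=\min_{\pi\in\mathcal P}\mathrm{ov}(\pi,Q),\qquad c^*=\max_Qc(Q).$$

Suppose there are $n$ variables with at most $m$ values each. Our main result is that the number $N^*$ of evaluations needed to estimate the normalizing constant satisfies

$$\frac1{18\,c^*}\ \le\ N^*\ \le\ O\!\left(\frac{mn^2\log(2/c^*)}{c^*}\right).\tag{1}$$

The lower bound holds for all randomized adaptive algorithms. The upper bound is attained by independent Gibbs searches. We also evaluate $\log(1/c^*)$ to within $o(n)$ by a formula that involves one variable at a time.

For example, take binary variables and suppose that a flip changes $P$ by at most a factor of 4. Gibbs sampling can need $1.25^n$ steps to mix, and importance sampling with the best proposal needs about $1.213^n$ evaluations. Their combination needs about $1.054^n$, and no algorithm has a smaller exponent.

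The cost of importance sampling with a given proposal is well understood [CD18, BS26]. Lower bounds against all algorithms are known for particular classes, including densities of bounded oscillation [MN07] and log-concave densities [GLL20]. The closest result is [GT26], which shows that exact sampling from an $L$-Lipschitz tilt of a Gaussian costs $\exp((1/8+o(1))L^2)$ evaluations. We know of no earlier matching bounds for general ratio constraints, even for the binary example above.

The sampling rule we use is known: it generates a tour of the regenerative chain of Brockwell and Kadane [BK05] (see also [DDEO22]). Our contributions are its variance bound and its optimality. The analysis borrows two ideas. Repairing a function one coordinate at a time comes from property testing [GGL+00, JR13], where related classes of functions are studied [CDJS17]. Averaging proposals over groups of coordinates comes from Augustin's sphere packing bound for channels with feedback [Aug78, Nak19].

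We begin with the discrete case. Section 2 defines the model and finds the cost of inference without search. Section 3 presents the procedure and proves that it is unbiased, and Section 4 bounds its variance. Section 5 proves optimality. Section 6 computes the exponent and compares the standard methods. Section 7 treats the continuous case. Two technical arguments appear in the appendix.

## 2 Importance sampling

Let $X=A_1\times\cdots\times A_n$ with $|A_i|\le m$, where $m\ge2$, and put $\Lambda=\log(2nm)$. We write $|v|$ for the total mass of a nonnegative vector. All implied constants are absolute.

Fix numbers $\kappa_i(a,b)\ge0$ and let

$$\mathcal K_i=\{v\in\mathbb R_+^{A_i}:\ v(b)\ge\kappa_i(a,b)\,v(a)\text{ for all }a,b\}.$$

We assume that $\mathcal K_i$ contains a strictly positive vector, since values forced to have weight zero can be deleted. An *$i$-line* is the set obtained by varying $x_i$ and fixing the other variables. Let $\mathcal K$ consist of all $P:X\to\mathbb R_+$ whose restriction to every $i$-line lies in $\mathcal K_i$, for every $i$.

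A *target* is a nonzero $P\in\mathcal K$, and we write $Z=|P|$ and $\pi=P/Z$. The probability distributions in $\mathcal K_i$ and $\mathcal K$ form polytopes $\mathcal P_i$ and $\mathcal P$.

For instance, a Markov random field in which changing $x_i$ changes the energy by at most $\beta_i$ has $\kappa_i\equiv e^{-\beta_i}$. Independent causes with priors $p_i$ and a nondecreasing likelihood have $\kappa_i(a,b)=p_i(b)/p_i(a)$ for $b\ge a$, and zero otherwise. Taking $\kappa_i\equiv0$ imposes no restriction on variable $i$.

We will use two immediate consequences of the definition.

* **(F1)** $\mathcal K$ and $\mathcal K_i$ are closed under every pointwise operation that is nondecreasing and positively homogeneous. Examples are sums, maxima, minima and quantiles.
* **(F2)** Every product of distributions $p_i\in\mathcal P_i$ lies in $\mathcal P$. Under any $\pi\in\mathcal P$, the law of $x_i$ given the values of any set of other variables lies in $\mathcal P_i$, because it is a normalized sum of $i$-lines.

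An algorithm knows the bounds $\kappa_i$ and learns about $P$ by evaluating it. It *estimates $Z$* if, for every target, its output lies in $[Z/2,2Z]$ with probability at least $2/3$. Its cost is its maximum number of evaluations.

Importance sampling averages $P(x)/Q(x)$ over draws from $Q$. It is *nonadaptive*, meaning that it chooses all of its points before seeing any value. Define

$$C_i=\min_q\max_{p\in\mathcal P_i}D(p\|q),\qquad C=\sum_iC_i,$$

where $D$ is relative entropy. Thus $C_i$ is the Shannon capacity of the channel whose rows are the vertices of $\mathcal P_i$. The redundancy–capacity theorem [CT06, Section 13.1] provides a random vertex $p_i$ whose mean $q_i$ attains the minimum and satisfies $\mathrm E\,D(p_i\|q_i)=C_i$.

**Theorem 1** *The optimal cost of estimating $Z$ nonadaptively is $\exp(C\pm O(\sqrt n\,\Lambda))$. Importance sampling attains this bound.*

**Proof** Any distribution $p$ on $m$ values satisfies $\Pr_{a\sim p}[-\log p(a)>\log m+r]\le e^{-r}$. Hence $\mathrm E_p\log^2p=O(\Lambda^2)$.

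For the upper bound, mix each $q_i$ with the uniform distribution, giving the latter weight $1/(2n)$. Let $Q$ be the product of these mixtures. By (F2), under $\pi$ the quantity $\log(\pi/Q)$ is a sum of $n$ terms with conditional means at most $C_i+1/n$ and conditional variances $O(\Lambda^2)$. So $\pi/Q\le M$ with probability $0.99$, for some $M=\exp(C+O(\sqrt n\Lambda))$.

Under $Q$, the weights $\pi/Q$ that are at most $M$ contribute mean in $[0.99,1]$ and variance at most $M$. The other weights contribute mean at most $0.01$. By the Chebyshev and Markov inequalities, $\lceil100M\rceil$ draws suffice.

For the lower bound, let $\pi$ be the product of independent random vertices $p_i$ as above, and let $q=\mathrm E\pi$. For $x\sim\pi$, the variable $\log(\pi(x)/q(x))$ has mean $C$ and variance $O(n\Lambda^2)$. It therefore exceeds $\log(100M')$ with probability $0.99$, for some $M'=\exp(C-O(\sqrt n\Lambda))$. The target $P'=\min\{\pi,M'q\}$ has $\mathrm E|P'|\le0.02$, so $|P'|\le1/5$ with probability at least $0.9$.

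At any fixed point, $P'$ and $\pi$ differ with probability at most $1/M'$, by Markov's inequality. Run a nonadaptive algorithm of cost $N$ on both, using the same random bits. Both runs are correct with probability at least $1/3$. Hence $1/3\le N/M'+0.1$. $\square$

## 3 Generalized importance sampling

As in [SS00], each draw from $Q$ will produce a *block* of points. We use a randomized search of random length, which lets every point receive the same weight.

Let $K$ be a Markov kernel on the support of $P$ that is reversible with respect to $\pi$. Let $z>0$ be a rough guess of $Z$, and put

$$s(x)=\min\{1,\ zQ(x)/P(x)\}.$$

---

**Importance sampling with search**

* Draw $x_0$ from $Q$.
* With probability $1-\min\{1,P(x_0)/(zQ(x_0))\}$, return an empty block.
* Otherwise, for $k=1,2,\dots$, draw $x_k$ from $K(x_{k-1},\cdot)$, append it to the block $B$, and stop with probability $s(x_k)$.
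* For a random variable of interest, $f$, estimate $\sum_xf(x)P(x)$ by $\hat f=z\sum_{x\in B}f(x)$, counting repeated points.

Figure 1: Generating and weighting one block

---

Averaging over independent blocks with $f\equiv1$ estimates $Z$, and a ratio of two such averages estimates $\mathrm E_\pi f$.

The analysis reduces to one inequality. Write $\mathcal E(g)=\mathrm E_\pi[g(g-Kg)]\ge0$, and let $|B|$ be the length of the block.

**Lemma 1** *Suppose that every $g\ge0$ satisfies*

$$(\mathrm E_\pi g)^2\le\Gamma\big(\mathcal E(g)+\mathrm E_\pi[sg^2]\big).\tag{2}$$

*Then $\mathrm E\hat f=\sum_xf(x)P(x)$. Moreover, $\mathrm E|B|=Z/z$ and $\mathrm E|B|^2\le4\Gamma Z/z$.*

**Proof** Apply (2) to the indicator of a communicating class of $K$. This shows that the class contains a point with $s>0$. Hence $\mathrm{diag}(1-s)K$ has spectral radius less than 1, and all the expectations below are finite.

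A search starts at $y$ with probability $\min\{Q(y),P(y)/z\}=P(y)s(y)/z$. The expected number $\mu(x)$ of occurrences of $x$ in $B$ is therefore the unique solution of

$$\mu(x)=\sum_y\Big[\frac{P(y)}z\,s(y)+\mu(y)(1-s(y))\Big]K(y,x).$$

Since $PK=P$, the solution is $\mu=P/z$. This proves the first two claims.

Let $h(x)$ be the expected length of the rest of a block, counted from an occurrence of $x$ and including that occurrence. Then $h=1+(1-s)Kh$, so $h-Kh=1-sKh$. Also $h\le1+Kh\le2Kh$. It follows that

$$\mathrm E_\pi h=\mathcal E(h)+\mathrm E_\pi[s\,h\,Kh]\ \ge\ \tfrac12\big(\mathcal E(h)+\mathrm E_\pi[sh^2]\big)\ \ge\ \frac{(\mathrm E_\pi h)^2}{2\Gamma}.$$

Thus $\mathrm E_\pi h\le2\Gamma$. Finally, $|B|^2\le2\sum_{k=1}^{|B|}(|B|-k+1)$, which gives

$$\mathrm E|B|^2\le2\sum_x\mu(x)h(x)\le4\Gamma Z/z.\qquad\square$$

The identity $z\mu=P$ plays the role of the constraint in [SS00] that the incoming auxiliary weights sum to one. Here it holds without any counting of predecessors.

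## 4 Importance sampling with Gibbs search

From now on $K=\frac1n\sum_iK_i$, where $K_i$ redraws $x_i$ from its conditional distribution under $\pi$. One step costs at most $m$ evaluations. Each $K_i$ is an orthogonal projection in $L^2(\pi)$, so

$$\mathcal E(g)=\frac1n\sum_i\mathrm E_\pi(g-K_ig)^2.\tag{3}$$

The danger is a region of large probability that searches rarely enter and are slow to leave. Overlap between $\pi$ and $Q$ does not exclude this, because the overlap may lie elsewhere. We will show, however, that *any* part of the mass of $\pi$ can be rearranged into a member of $\mathcal K$ by $n$ single-variable moves, without ever exceeding $\pi$. That member must itself overlap $Q$.

The rearrangement is built from a map on a single line.

**Lemma 2** *There is a map $T:\mathbb R_+^{A_i}\to\mathcal K_i$ such that*

1. $|Tu|=|u|$;
2. *$Tu=u$ for $u\in\mathcal K_i$;*
3. *$T(\gamma u)=\gamma Tu$ for $\gamma\ge0$;*
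4. *$u\le u'$ implies $Tu\le Tu'$.*

**Proof** We take $Tu$ to be the constrained maximum likelihood fit, that is, the maximizer over $v\in\mathcal K_i$ of

$$L_u(v)=\sum_a\big(u(a)\log v(a)-v(a)\big),\qquad\text{with }0\log0=0.$$

This function is upper semicontinuous, tends to $-\infty$ as $|v|\to\infty$, and is finite at a positive vector. So a finite maximum is attained. If $u=0$, the only maximizer is $0$. Otherwise, optimizing over the multiples of a maximizer $v$ gives $|v|=|u|$.

We next use the lattice argument of [Top78]. Suppose $u\le u'$, and let $v,v'$ be corresponding maximizers. Their pointwise minimum and maximum lie in $\mathcal K_i$, and

$$L_u(v\wedge v')+L_{u'}(v\vee v')-L_u(v)-L_{u'}(v')=\sum_{a:\,v(a)>v'(a)}\big(u'(a)-u(a)\big)\log\frac{v(a)}{v'(a)}\ \ge\ 0.$$

(If $v'(a)=0$ then $u'(a)=u(a)=0$, and the term is zero.) Since $L_{u'}(v\vee v')\le L_{u'}(v')$, the vector $v\wedge v'$ also maximizes $L_u$. It therefore has the same mass as $v$, which forces $v\le v'$.

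Taking $u=u'$ shows that the maximizer is unique, so we have properties 1 and 4. Property 2 holds because $u$ is the unconstrained maximizer. Property 3 holds because $L_{\gamma u}(\gamma v)-\gamma L_u(v)$ does not depend on $v$. $\square$

Let $T_i$ apply this map separately on every $i$-line. Its output satisfies the bounds for variable $i$.

Moreover, $T_i$ preserves the bounds for each other variable $j$. Such a bound says that $u'\ge\kappa_j(a,b)\,u$ for two parallel $i$-lines $u$ and $u'$. By properties 3 and 4, this implies $Tu'\ge\kappa_j(a,b)\,Tu$. Hence $T_n\cdots T_1$ maps every nonnegative function into $\mathcal K$.

**Lemma 3** *For every $\pi\in\mathcal P$, every proposal $Q$ and every $g\ge0$,*

$$c(Q)\,(\mathrm E_\pi g)^2\ \le\ 64n^2\mathcal E(g)+16\sum_x\min\{\pi(x),Q(x)\}\,g(x)^2.$$

**Proof** Fix $\ell>0$ such that the set $S=\{g\ge\ell\}$ has $\pi(S)>0$. Put $\mu_0=\pi1_S$ and $\mu_i=T_i\mu_{i-1}$. Since $T_i\pi=\pi$, monotonicity gives $\mu_i\le\pi$ for all $i$. The last measure $\mu_n$ lies in $\mathcal K$ and has mass $\pi(S)$. Therefore

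$$c(Q)\,\pi(S)\ \le\ \sum_x\min\{\mu_n(x),\pi(S)Q(x)\}\ \le\ \sum_x\min\{\mu_n(x),Q(x)\}.\tag{4}$$

Define a measure of total mass $\pi(S)$ on paths $Y_0,\dots,Y_n$ as follows. Give $Y_0$ the measure $\mu_0$. Then draw $Y_i$ in proportion to $\mu_i$ on the $i$-line through $Y_{i-1}$. Because $T_i$ preserves the mass of each $i$-line, $Y_i$ has marginal $\mu_i$.

The function $K_ig$ is constant on $i$-lines, so

$$\int\big(g(Y_i)-g(Y_{i-1})\big)^2\ \le\ 2\sum_x(\mu_i+\mu_{i-1})(x)\,(g-K_ig)(x)^2\ \le\ 4\,\mathrm E_\pi(g-K_ig)^2.$$

By Cauchy–Schwarz and (3), $\int(g(Y_n)-g(Y_0))^2\le4n^2\mathcal E(g)$. Since $g(Y_0)\ge\ell$, this gives

$$\mu_n\{g<\ell/2\}\le16n^2\mathcal E(g)/\ell^2.$$

On the set $\{g\ge\ell/2\}$ we have $\min\{\mu_n,Q\}\le4\min\{\pi,Q\}\,g^2/\ell^2$. Substituting both bounds in (4) yields

$$c(Q)\,\pi\{g\ge\ell\}\le\frac H{\ell^2},\qquad\text{where }H=16n^2\mathcal E(g)+4\sum_x\min\{\pi,Q\}\,g^2.$$

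We may assume $c(Q)>0$. Integrating over $\ell$,

$$\mathrm E_\pi g\le\int_0^\infty\min\Big\{1,\frac H{c(Q)\ell^2}\Big\}\,d\ell=2\sqrt{H/c(Q)}.\qquad\square$$

**Theorem 2** *Let $Q$ be any proposal with $c=c(Q)>0$. Let $P$ be any target, and suppose $\max_x|f(x)|\le1$.*

*(a) If $z\ge Z/4$, then $\hat f$ is unbiased, the expected block length is at most 4, and*

$$\mathrm E\hat f^2\le256\,n^2zZ/c.$$

*(b) Given $c$, and with no prior knowledge of $Z$,*

$$O\big(mn^2c^{-1}(\varepsilon^{-2}+\log(2/c))\big)$$

*evaluations suffice to estimate $Z$ to relative error $\varepsilon$ and $\mathrm E_\pi f$ to additive error $2\varepsilon$, with probability at least $0.9$.*

**Proof** If $z\ge Z/4$, then $\pi s=\min\{\pi,zQ/Z\}\ge\frac14\min\{\pi,Q\}$. Lemma 3 therefore gives (2) with $\Gamma=64n^2/c$, and Lemma 1 gives (a). Part (b) requires a way to find $z$, which is given in Appendix A.1. $\square$

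The search itself never uses the numbers $\kappa_i$. Part (a) therefore holds with the tightest bounds that the target happens to satisfy.

## 5 Optimality

We now show that no other use of evaluations does much better. We hide a random target against a fixed background, which is a pointwise quantile of the hidden target.

**Theorem 3** *Every algorithm that estimates $Z$ has cost at least $1/(18c^*)$.*

**Proof** At least one evaluation is needed, so assume $\theta=6c^*<1$. The overlap is concave in each argument. Thus $c(Q)$ is a minimum over the finitely many vertices of $\mathcal P$, and the minimax theorem gives a random vertex $\pi$ with

$$\mathrm E\,\mathrm{ov}(\pi,Q)\le c^*\quad\text{for every }Q.\tag{5}$$

By monotonicity, (5) also holds when $Q$ has mass less than 1. Define

$$P_0(x)=\max\{u\ge0:\ \Pr[\pi(x)\ge u]\ge\theta\}.$$

Then $P_0\in\mathcal K$ by (F1), and

$$\Pr[\pi(x)>P_0(x)]\le\theta\quad\text{for every }x.\tag{6}$$

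Apply (5) to $Q=P_0/\max\{1,|P_0|\}$. At each point, $\pi(x)\ge Q(x)$ with probability at least $\theta$. Hence $\theta\min\{1,|P_0|\}\le c^*$, so $|P_0|\le1/6$. Add to $P_0$ a fixed member of $\mathcal K$ of mass $1/30$. Now $P_0$ is a target with $|P_0|\le1/5$, and (6) still holds.

The function $P_1=\max\{P_0,\pi\}$ is a target with $|P_1|\ge1$. Run an algorithm of cost $N$ on $P_0$ and $P_1$ with the same random bits. The points it evaluates on $P_0$ are independent of $\pi$. By (6), the two runs differ with probability at most $N\theta$.

With probability at least $1/3$ both runs are correct. In that case one output is at most $2/5$ and the other is at least $1/2$. Thus $N\theta\ge1/3$. $\square$

Theorems 2 and 3 together prove (1).

## 6 Comparison of methods

To compare (1) with Theorem 1 we need to evaluate $c^*$. For $0<t<1$ define

$$E_i(t)=-\log\ \max_q\min_{p\in\mathcal P_i}\sum_ap(a)^tq(a)^{1-t},\qquad R=\sup_{0<t<1}\sum_iE_i(t),$$

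and put $E_i(1)=0$. Hölder's inequality and the uniform choice of $q$ show that $0\le E_i(t)\le\log m$. In information-theoretic terms, $E_i(t)=(1-t)C_{i,t}$, where $C_{i,t}$ is the Rényi capacity of order $t$ of the channel in Section 2 [Nak19, Lemma 2].

**Theorem 4** *For every choice of the bounds $\kappa_i$,*

$$R\ \le\ \log(1/c^*)\ \le\ R+O\big(n^{5/6}\Lambda^{3/2}\big).$$

**Proof** Fix $t$. The minimax theorem gives a random vertex $p_i$ of $\mathcal P_i$ such that $M_i(a)=\mathrm E\,p_i(a)^t$ satisfies

$$e^{-E_i(t)}=\max_q\sum_aM_i(a)q(a)^{1-t}=\|M_i\|_{1/t}.$$

Let $\pi$ be the product of independent such vertices. For any $Q$, Hölder's inequality gives

$$c(Q)\le\mathrm E\sum_x\pi(x)^tQ(x)^{1-t}\le\prod_i\|M_i\|_{1/t}=e^{-\sum_iE_i(t)}.$$

This proves the first inequality. Appendix A.2 constructs an explicit proposal that gives the second. $\square$

Thus search changes the exponent of inference from $C$ to $R$. The capacities $C_{i,t}$ increase to $C_i$ as $t\to1$, so $R\le C$.

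Suppose all variables have the same bounds. If these are strictly positive then $C_{i,t}\to0$ as $t\to0$, so the saving is exponential whenever $C_i>0$. There is also a coding interpretation. The sphere packing exponent of the channel is $E_{sp}(r)=\sup_t\frac{1-t}t(C_{i,t}-r)$, and $R/n$ is the smallest rate $r$ with $E_{sp}(r)\le r$.

For a concrete comparison, let $X=\{0,1\}^n$ and suppose that a flip changes $P$ by at most a factor $\lambda>1$.

**Gibbs search.** By symmetry and concavity, the uniform proposal maximizes $c(Q)$. By (F2), every $\pi\in\mathcal P$ is a mixture of laws whose successive conditional probabilities are all $1/(1+\lambda)$ or $\lambda/(1+\lambda)$. Each such law is a rearrangement of the product distribution with these probabilities. Concavity then gives the exact value

$$c^*=\sum_{k=0}^n\binom nk\min\Big\{2^{-n},\ \frac{\lambda^k}{(1+\lambda)^n}\Big\}.$$

The two terms in the minimum cross at $k/n=\rho=\log_\lambda\frac{1+\lambda}2$, and the largest summands occur there. Writing $\eta$ for binary entropy, we get $R/n=\log2-\eta(\rho)$.

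**Importance sampling.** Here $C/n=\log2-\eta\big(\frac1{1+\lambda}\big)$. As $\lambda\to1$ we have $R/C\to1/4$, so search takes a fourth root of the cost. This agrees with the Gaussian exponent in [GT26].

**Greedy importance sampling.** Take $Q$ uniform, $f\equiv1$, and

$$P(x)=\lambda^{-x_1}\lambda_0^{-(x_2+\cdots+x_n)},\qquad1<\lambda_0<\lambda.$$

Steepest ascent clears $x_1$ first and never sets it again. A point with $x_1=1$ therefore occurs only in its own block, and must receive auxiliary weight 1. So for any auxiliary weights and any search length, the procedure of [SS00] has relative second moment at least

$$\sum_{x:\,x_1=1}\frac{\pi(x)^2}{Q(x)}=\frac1{1+\lambda^2}\sum_x\frac{\pi(x)^2}{Q(x)}\ \ge\ \frac{e^{D(\pi\|Q)}}{1+\lambda^2}.$$

This tends to $e^C/(1+\lambda^2)$ as $\lambda_0\to\lambda$. Hence steepest ascent does not achieve the saving in the worst case.

**Gibbs sampling alone.** For even $n$, take $P(x)=\lambda^{|x_1+\cdots+x_n-n/2|}$. The middle layer has probability at most $(2\sqrt\lambda/(1+\lambda))^n$ and separates two sets of equal mass. By the bottleneck bound [LP17, Chapter 7], the mixing time is at least of the order of the reciprocal.

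| $\lambda$ | Gibbs mixing time (lower bound) | Best importance sampler | Gibbs search (optimal) |
|---|---|---|---|
| 2 | 1.061 | 1.058 | 1.015 |
| 4 | 1.250 | 1.213 | 1.054 |
| 10 | 1.739 | 1.475 | 1.128 |
| 100 | 5.050 | 1.892 | 1.314 |

Table 1: Base $b$ of the worst-case cost $b^{n+o(n)}$, rounded from the formulas above.

## 7 Continuous case

Now consider positive functions $p$ on $[0,1]^n$ that satisfy

$$a_i\delta\ \le\ \log p(x+\delta e_i)-\log p(x)\ \le\ b_i\delta\qquad(\delta>0),$$

and let $Z=\int p$. Put $\beta=\max_i\{1,|a_i|,|b_i|\}$ and $m=\lceil20n\beta\rceil$. Within a grid cell of side $1/m$, such a function varies by at most a factor $e^{0.05}$.

Following [SS00], we search along an axis-parallel grid. For an offset $u\in[0,1)^n$ define

$$P^u(k)=m^{-n}\,p\big((k+u)/m\big),\qquad k\in\{0,\dots,m-1\}^n.$$

Each $P^u$ belongs to the discrete class with $\kappa_i(j,j+1)=e^{a_i/m}$, $\kappa_i(j+1,j)=e^{-b_i/m}$, and all other bounds zero. Let $c^*$ refer to this class, and let $Q$ be its best proposal. The continuous procedure draws a fresh uniform $u$ for each block, runs Figure 1 on $P^u$, and evaluates $f$ at the points $(k+u)/m$.

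**Theorem 5** *The continuous procedure is unbiased for $\int fp$, and the optimal cost of estimating $Z$ satisfies (1).*

**Proof** For every $z>0$, Lemma 3 gives (2) with some finite $\Gamma$. So the estimate has conditional mean $\sum_kf((k+u)/m)P^u(k)$, and averaging over $u$ gives $\int fp$.

Apply Appendix A.1 to $P^0$ to find $z\in(|P^0|/2,\,4|P^0|)$. Every $|P^u|$ is within a factor $e^{0.05}$ of $|P^0|$, so Theorem 2(a) applies to every offset. Averaging its bounds over $u$ gives the upper bound in (1).

For the lower bound, extend a discrete target $P$ by

$$\bar P(x)=m^n\max_kP(k)\exp\sum_i\min\big\{a_i(x_i-k_i/m),\ b_i(x_i-k_i/m)\big\}.$$

This is a maximum of admissible functions, so it is admissible. Chaining the discrete bounds shows that $\bar P(k/m)=m^nP(k)$.

Take $P_0$ and $\pi$ from the proof of Theorem 3, and put $p_0=e^{0.1}\bar P_0$ and $p_1=\max\{p_0,\bar\pi\}$. The ratio of their integrals is at least $5e^{-0.2}>4$. They can differ in cell $k$ only if $\pi(k)>P_0(k)$. The rest of that proof applies unchanged. $\square$

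## 8 Conclusions

For every class defined by single-variable ratio bounds, the cost of inference from evaluations is determined, up to a polynomial factor, by the best achievable overlap with a proposal. Independent Gibbs searches attain this cost with an unbiased estimator. For identical, strictly positive bounds that admit more than one distribution, they are exponentially more efficient than every importance sampler with a fixed proposal.

These are worst-case results about evaluations. They do not limit algorithms that inspect the factors of a model. Polynomial-factor optimality also requires the best proposal. This is uniform for symmetric classes, but in general our explicit proposal loses a subexponential factor. It would be useful to remove that loss. Another open problem is to allow ratio bounds relative to a tractable prior with dependent variables.

## A Appendix

### A.1 Choosing the weight

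We prove Theorem 2(b). Let $\Gamma=64n^2/c$.

First draw $N_0=\lceil200/c\rceil$ points from $Q$, and let $z_0$ be the sum of their weights $P/Q$. The variables $\min\{1,\pi/Q\}$ lie in $[0,1]$ and have mean at least $c$. Their sum has mean at least 200 and variance at most its mean. So $z_0\ge Z$ with probability at least $0.99$. By Markov's inequality, $z_0\le100N_0Z$ with probability at least $0.99$. Assume both events hold.

For $z=z_0,z_0/2,z_0/4,\dots$, generate $M=\lceil6400\Gamma\rceil$ blocks. Stop as soon as their average length is at least $1/2$. While $z\ge Z/4$, this average has mean $Z/z$ and variance at most $4\Gamma Z/(zM)$. Chebyshev's inequality bounds the two possible errors:

* The probability of stopping at some $z\ge4Z$ is at most $\sum_{z\ge4Z}64\Gamma Z/(zM)\le32\Gamma/M$.
* The probability of passing the scale in $(Z/2,Z]$ is at most $32\Gamma/M$.

Thus, with probability at least $0.99$, we stop at some $z\in(Z/2,4Z)$ after $O(\log(2/c))$ scales.

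Now generate $\lceil1600\Gamma/\varepsilon^2\rceil$ fresh blocks. Let $S_f$ and $S_1$ be the average estimates for $f$ and for the constant 1, each divided by $Z$. Each has variance at most $\varepsilon^2/100$, so both are within $\varepsilon$ of their means with probability at least $0.98$. Since $|S_f|\le S_1$, we then have

$$|S_f/S_1-\mathrm E_\pi f|\le|1-S_1|+|S_f-\mathrm E_\pi f|\le2\varepsilon.$$

A block with $z>Z/2$ costs $O(m)$ evaluations in expectation. Aborting at a sufficiently large constant times the stated budget adds at most $0.01$ to the failure probability. $\square$

### A.2 An explicit proposal

We prove the second inequality of Theorem 4. Let $k=\lceil n^{1/6}\rceil$ and $\mathcal T=\{1/k,2/k,\dots,1\}$.

For $t\in\mathcal T$, take a maximizer in the definition of $E_i(t)$, or any distribution if $t=1$. Mix it with the uniform distribution, giving the latter weight $1/(2n)$. The result $q_{i,t}$ satisfies

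$$q_{i,t}\ge e^{-\Lambda},\qquad\sum_ap(a)^tq_{i,t}(a)^{1-t}\ge e^{-E_i(t)-1/n}\quad\text{for all }p\in\mathcal P_i.\tag{7}$$

Order the variables and cut them into at most $k^4$ consecutive groups $G$ of size at most $k^2$, in such a way that

$$\sum_{i\in G}E_i(t)\le|G|R/n+k\Lambda^{3/2}\quad\text{for all }G\text{ and }t\in\mathcal T.\tag{8}$$

A random order works with positive probability. By Hoeffding's inequality for sampling without replacement [Hoe63], each of the at most $n^2$ conditions fails with probability at most $e^{-2\Lambda}\le1/(16n^2)$. Define

$$Q(x)=\prod_G\ \frac1k\sum_{t\in\mathcal T}\ \prod_{i\in G}q_{i,t}(x_i).$$

Given the $q_{i,t}$, this proposal can be sampled and evaluated in polynomial time.

Fix $\pi\in\mathcal P$. We will construct a distribution $\nu$ that, on half of its mass, is bounded by a suitable multiple of both $\pi$ and $Q$.

Generate $x\sim\nu$ one variable at a time. At the start of each group choose $t\in\mathcal T$ by the deterministic rule given below. Within the group, let $p_i=\pi(\,\cdot\mid x_1,\dots,x_{i-1})$, which lies in $\mathcal P_i$, and draw $x_i$ from $r_i\propto p_i^t\,q_{i,t}^{1-t}$. Put

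$$u_i=\log\frac{r_i(x_i)}{p_i(x_i)},\qquad v_i=\log\frac{r_i(x_i)}{q_{i,t}(x_i)}.$$

By (7),

$$tu_i+(1-t)v_i\le E_i(t)+1/n.\tag{9}$$

Call $x$ *typical* if $r_i(x_i)\ge e^{-\Lambda}$ for all $i$. Typical points have $\nu$-mass at least $1-nme^{-\Lambda}=1/2$. At such a point, $|v_i|\le\Lambda$ and $u_i\ge-\Lambda$. Also (9) gives $u_i\le3k\Lambda$, since $t\ge1/k$. Hence

$$-2\Lambda\le u_i-v_i\le4k\Lambda.\tag{10}$$

We choose $t$ by exponential weighting [CL06]. Let $U$ and $V$ be the running sums of the $u_i$ and $v_i$. With $W=k^5\Lambda$, define

$$\Phi=W\log\big(e^{U/W}+e^{V/W}\big),\qquad\sigma=\frac{e^{U/W}}{e^{U/W}+e^{V/W}}.$$

At the start of a group, let $t$ be $\sigma$ rounded up to an element of $\mathcal T$.

Let $u$ and $v$ be the increments of $U$ and $V$ over that group. At a typical point,

$$\begin{aligned}
\Delta\Phi&=W\log\big(\sigma e^{u/W}+(1-\sigma)e^{v/W}\big)\\
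&\le\sigma u+(1-\sigma)v+\frac{(u-v)^2}{8W}&&\text{by Hoeffding's lemma}\\
&\le tu+(1-t)v+2k\Lambda+2k\Lambda&&\text{by (10) and }0\le t-\sigma\le1/k\\
&\le|G|(R+1)/n+k\Lambda^{3/2}+4k\Lambda&&\text{by (8) and (9).}
\end{aligned}$$

Initially $\Phi=W\log2$, and there are at most $k^4$ groups. So at the end

$$\max\{U,V\}\le\Phi\le R+O(k^5\Lambda^{3/2}).$$

By construction $\nu(x)=e^U\pi(x)$. Keeping only the chosen $t$ in each factor of $Q$ also gives $\nu(x)\le e^Vk^{k^4}Q(x)$. Summing over typical points,

$$\mathrm{ov}(\pi,Q)\ge\tfrac12\exp\big(-R-O(n^{5/6}\Lambda^{3/2})\big).$$

Since $\pi\in\mathcal P$ was arbitrary, this completes the proof. $\square$
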